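# A Short Proof of the Sensitivity Formulae for Nonlinear Switched Systems with Multiple Time-delays

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a switched system with a fixed sequence of continuously differentiable subsystems, finitely many constant delays, and distinct switching times. Liu, Loxton and Teo determined the derivatives of its state with respect to the switching times and the system parameters, including the one-sided derivatives at a switching instant. We give a short proof of their result. We insert the expected first-order approximation into the integral equation and show that its defect is negligible in the $L^1$ norm. The error bound for Picard iteration then yields one expansion, uniform in time, that contains all of the derivatives. We require only continuously differentiable data and the existence of the trajectory being perturbed. The costate formulae for the gradient of a terminal cost follow by one integration by parts.

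## 1 Introduction

A *switched system* passes through a sequence of subsystems, each with its own dynamics. When the sequence is prescribed, optimizing the system is a finite-dimensional problem in the switching times and the system parameters. Gradient methods for this problem rely on the differentiability of the state with respect to these variables.

Without delays, switching-time gradients are well understood [1,2]. A concise derivation for subsystems with Lipschitz derivatives is given by Aghaee and Hager [3]. They first bound the change in the trajectory and then estimate the linearization error. Rüffler and Hante [4] treat semilinear evolution equations, including certain delay equations. Their nonlinearities must be continuously differentiable on the state space, which for the usual choice $\mathbb R^n\times L^2$ excludes nonlinear point delays. Switched systems with a single point delay are studied in [5,6].

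The closest work is that of Liu, Loxton and Teo [7], who allow multiple delays and parameters. Their main theorem [7, Theorem 4, with its one-sided forms in Theorems 2 and 3] identifies the derivative of the state with respect to a switching time as the solution of a linear delay system with a jump. The proof has three stages: (i) a uniform bound and a Lipschitz estimate for the perturbed trajectories; (ii) quadratic remainder estimates on each side of the switching time; and (iii) separate Gronwall arguments for the right and left derivatives. The parameter derivatives are handled by reference to another paper.

The purpose of this paper is to replace these stages by a single computation. In [3,7], the dynamics are expanded at the unknown perturbed trajectory, which must therefore be estimated first. We expand them at the explicit linear approximation, for which no such estimate is needed. A telescoping identity puts the switching times into the limits of integration. Shifts of either sign, of all switching times and all parameters, are then treated together. We recover Theorems 1–6 of [7] under weaker assumptions, using one elementary lemma that is proved below.

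The tools are classical. Picard iteration and the comparison of exact and approximate solutions can be found in [8], and fixed-point proofs of smooth dependence and adjoint identities for delay equations in [9]. Integral norms were used to obtain differentiability with respect to delays in [10], and shifting a switching time is a needle variation in the sense of [11]. The derivative formulae are those of [7]. Our contribution is the shorter proof, organized around the uniform expansion in Theorem 1.

## 2 Problem Formulation

Let $T>0$ be the terminal time and let $\alpha_1,\dots,\alpha_m\ge0$ be the delays. Put $\alpha_0=0$, $a=\max_j\alpha_j$ and $I=[-a,T]$. For $z:I\to\mathbb R^n$ and $s\in[0,T]$, write

$$
z_s:=\big(z(s-\alpha_0),z(s-\alpha_1),\dots,z(s-\alpha_m)\big)\in\mathbb R^{n(m+1)}.
$$

We also write $s\wedge t=\min\{s,t\}$ and $t^+=\max\{t,0\}$, and denote the indicator function of a set $E$ by $\chi_E$.

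The system under study is

$$
\begin{aligned}
\dot x(t)&=f^i(t,x_t,\zeta), && t\in(\tau_{i-1},\tau_i],\quad i=1,\dots,p,\\
x(t)&=\phi(t,\zeta), && t\in[-a,0].
\end{aligned}\tag{1}
$$

Here $\zeta\in\mathbb R^v$ is the *parameter vector*, and the *switching time vector* $\tau=(\tau_1,\dots,\tau_{p-1})$ satisfies $0=\tau_0<\tau_1<\dots<\tau_p=T$. We fix one such pair $(\tau,\zeta)$ and make two standing assumptions.

**Assumption 1** *The functions $f^i:\mathbb R\times\mathbb R^{n(m+1)}\times\mathbb R^v\to\mathbb R^n$ and $\phi:\mathbb R\times\mathbb R^v\to\mathbb R^n$ are of class $C^1$.*

**Assumption 2** *For the pair $(\tau,\zeta)$, system (1) has a continuous solution $x=x(\cdot|\tau,\zeta)$ on $I$.*

Both hold at every pair considered in [7], where $\phi$ is of class $C^2$ and a linear growth condition guarantees existence (see Remark 1).

The cost to be minimized is

$$
J(\tau,\zeta):=\Phi(x(T|\tau,\zeta),\zeta),
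$$

where $\Phi$ is of class $C^1$. Our task is to differentiate $x(t|\cdot,\cdot)$ and $J$ at $(\tau,\zeta)$. Bounds on the parameters and on the subsystem durations play no part in this.

## 3 State Variation

### 3.1 Preliminaries

Let $\mathcal B$ be the space of bounded Borel functions $I\to\mathbb R^n$, and put $\|z\|_1=\int_I|z(s)|\,ds$. The following lemma says that one Picard step turns a small $L^1$ defect into a small uniform error.

**Lemma 1** *Suppose that $P:\mathcal B\to\mathcal B$ satisfies, for some constant $K$,*

$$
|Py(t)-Pz(t)|\le K\int_{-a}^t|y(s)-z(s)|\,ds,\qquad y,z\in\mathcal B,\quad t\in I.\tag{2}
$$

*Then $P$ has a unique fixed point $y^*$, and for every $z\in\mathcal B$,*

$$
\sup_I|y^*-Pz|\le Ke^{K(T+a)}\,\|Pz-z\|_1.\tag{3}
$$

*Proof* By (2) and induction on $N\ge0$,

$$
|P^{N+1}y(t)-P^{N+1}z(t)|\le K\|y-z\|_1\,\frac{K^N(t+a)^N}{N!}.
$$

Hence there is at most one fixed point. Taking $y=Pz$ and summing over $N$ shows that $P^Nz$ converges uniformly to a function $y^*$ satisfying (3). By (2), $P$ is continuous for uniform convergence, so $Py^*=y^*$. ∎

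Let $i(s)$ be the index for which $s\in(\tau_{i(s)-1},\tau_{i(s)}]$. The solutions of (1) are the fixed points in $\mathcal B$ of

$$
P_{\tau,\zeta}z(t):=\phi(t\wedge0,\zeta)+\int_0^{t^+}f^{i(s)}(s,z_s,\zeta)\,ds.
$$

If the integrand is $L$-Lipschitz in $z_s$, then an operator of this form satisfies (2) with $K=(m+1)L$.

By telescoping, $f^{i(s)}=f^p+\sum_{k=1}^{p-1}\chi_{[0,\tau_k]}(s)(f^k-f^{k+1})$. Therefore, for any other switching time vector $\tau+h$ and any $\xi\in\mathbb R^v$,

$$
P_{\tau+h,\xi}z(t)=P_{\tau,\xi}z(t)+\sum_{k=1}^{p-1}\int_{t\wedge\tau_k}^{t\wedge(\tau_k+h_k)}(f^k-f^{k+1})(s,z_s,\xi)\,ds.\tag{4}
$$

The integrals are oriented, so the signs of the $h_k$ are irrelevant.

We next define the candidate derivatives. Let $A_j(s)$, $j=0,\dots,m$, and $B(s)$ be the Jacobians of $f^{i(s)}$ at $(s,x_s,\zeta)$ with respect to $x(s-\alpha_j)$ and $\zeta$, respectively. Put $\phi_\zeta=\partial\phi/\partial\zeta$ and

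$$
d_k:=(f^k-f^{k+1})(\tau_k,x_{\tau_k},\zeta),\qquad k=1,\dots,p-1.
$$

Define $\Lambda^k:I\to\mathbb R^n$ and $\Gamma:I\to\mathbb R^{n\times v}$ by

$$
\Lambda^k(t)=\chi_{[\tau_k,T]}(t)\,d_k+\int_0^{t^+}\sum_{j=0}^mA_j(s)\Lambda^k(s-\alpha_j)\,ds,\tag{5}
$$

$$
\Gamma(t)=\phi_\zeta(t\wedge0,\zeta)+\int_0^{t^+}\Big(\sum_{j=0}^mA_j(s)\Gamma(s-\alpha_j)+B(s)\Big)ds.\tag{6}
$$

The coefficients are bounded, so Lemma 1 gives unique bounded solutions. The function $\Lambda^k$ vanishes before $\tau_k$, as do the Picard iterates of zero. It is right-continuous, with $\Lambda^k(\tau_k)=d_k$. Thus (5) and (6) are the integral forms of the auxiliary systems (23)–(25) and (6)–(7) in [7].

Finally, the error in linearizing the upper limit in (4) is

$$
\kappa_k(t):=t\wedge(\tau_k+h_k)-t\wedge\tau_k-h_k\chi_{[\tau_k,T]}(t).
$$

Directly from this definition,

$$
|\kappa_k|\le|h_k|,\qquad \kappa_k(t)=0\ \text{ if }|t-\tau_k|>|h_k|,\qquad \kappa_k(\tau_k)=-h_k^+.\tag{7}
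$$

### 3.2 First-order Expansion of the State

**Theorem 1** *Let Assumptions 1 and 2 hold. For all sufficiently small $\delta=(h,\eta)\in\mathbb R^{p-1}\times\mathbb R^v$, system (1) has a unique solution on $I$ for the pair $(\tau+h,\zeta+\eta)$. As $\delta\to0$, uniformly in $t\in I$,*

$$
x(t|\tau+h,\zeta+\eta)=x(t)+\Gamma(t)\eta+\sum_{k=1}^{p-1}\big(h_k\Lambda^k(t)+\kappa_k(t)d_k\big)+o(|\delta|).\tag{8}
$$

*Proof* Suppose first that the $f^i$ have compact support. They are then Lipschitz, so Lemma 1 applies to $P:=P_{\tau+h,\zeta+\eta}$. Take

$$
z:=x+V,\qquad V:=\Gamma\eta+\sum_kh_k\Lambda^k,\tag{9}
$$

and note that $\sup_I|V|=O(|\delta|)$. We compute $Pz$ from (4). All remainders below are uniform in $t$.

The derivatives of $f^i$ and $\phi$ are uniformly continuous on compact sets. Hence Taylor's formula and the equation $P_{\tau,\zeta}x=x$, followed by (5) and (6), give

$$
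\begin{aligned}
P_{\tau,\zeta+\eta}z(t)&=x(t)+\phi_\zeta(t\wedge0,\zeta)\eta+\int_0^{t^+}\Big(\sum_{j=0}^mA_j(s)V(s-\alpha_j)+B(s)\eta\Big)ds+o(|\delta|)\\
&=z(t)-\sum_kh_k\chi_{[\tau_k,T]}(t)\,d_k+o(|\delta|).
\end{aligned}
$$

Since $x$ is continuous, $(f^k-f^{k+1})(s,x_s+V_s,\zeta+\eta)=d_k+o(1)$ uniformly for $s$ between $\tau_k$ and $\tau_k+h_k$. The $k$th integral in (4), with $\xi=\zeta+\eta$, therefore equals

$$
\big(t\wedge(\tau_k+h_k)-t\wedge\tau_k\big)d_k+o(|\delta|).
$$

Adding these contributions, we obtain

$$
Pz=z+\sum_k\kappa_kd_k+o(|\delta|).\tag{10}
$$

By (7), $\|\kappa_k\|_1\le2h_k^2$, and so $\|Pz-z\|_1=o(|\delta|)$. By Lemma 1, the fixed point of $P$ equals $Pz+o(|\delta|)$ uniformly. In view of (10), this is (8).

In general, multiply the $f^i$ by a smooth, compactly supported cutoff that equals $1$ near the compact curve $\{(s,x_s,\zeta):s\in[0,T]\}$. This does not change $x$, $d_k$, $\Lambda^k$ or $\Gamma$. By (8), the solution of the truncated system tends uniformly to $x$ as $\delta\to0$, so for small $\delta$ it solves the original system. Any two solutions for the same pair are bounded and hence solve a common truncated system. They coincide by Lemma 1. ∎

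*Remark 1* Under the linear growth condition of [7], cutoffs with values in $[0,1]$ preserve the growth constant. Gronwall's inequality then bounds the truncated solutions independently of the cutoff, and a cutoff equal to $1$ on a large enough ball yields Assumption 2. The growth condition is not needed for anything else.

### 3.3 State Variation with Respect to the Switching Times and Parameters

We can now read off Theorems 1–4 of [7]. Let $e^k$ be the $k$th coordinate vector of $\mathbb R^{p-1}$.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $t\in[0,T]$. Then $\partial x(t|\tau,\zeta)/\partial\zeta=\Gamma(t)$, and for $k=1,\dots,p-1$,*

$$
\lim_{\epsilon\to0-}\frac{x(t|\tau+\epsilon e^k,\zeta)-x(t)}{\epsilon}=\Lambda^k(t),
$$

$$
\lim_{\epsilon\to0+}\frac{x(t|\tau+\epsilon e^k,\zeta)-x(t)}{\epsilon}=
\begin{cases}\Lambda^k(t),&t\ne\tau_k,\\ 0,&t=\tau_k.\end{cases}
$$

*In particular, $\partial x(t|\tau,\zeta)/\partial\tau_k=\Lambda^k(t)$ for every $t\ne\tau_k$. If $t\notin\{\tau_1,\dots,\tau_{p-1}\}$, then $x(t|\cdot,\cdot)$ is Fréchet differentiable at $(\tau,\zeta)$.*

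*Proof* Combine (7) and (8). The term $\kappa_k(t)$ vanishes if $h_k=0$, and it vanishes for all small $h_k$ if $t\ne\tau_k$. At $t=\tau_k$, the $k$th summand in (8) is $(h_k-h_k^+)d_k$. This equals $h_k\Lambda^k(\tau_k)$ for $h_k<0$ and zero for $h_k>0$. ∎

Thus, at $t=\tau_k$, the derivative with respect to $\tau_k$ exists if and only if $d_k=0$. When $d_k\ne0$, the difference quotients are continuous in $t$ while their limit has a jump. The trajectory is then not differentiable in $\tau_k$ as an element of $C(I)$, which is why the defect is measured in $L^1$.

## 4 Gradient Formulae

Set $A_j(s)=0$ and $\lambda(s)=0$ for $s>T$. On $[0,T]$, let the *costate* $\lambda$ be the absolutely continuous solution of

$$
\dot\lambda(s)=-\sum_{j=0}^mA_j(s+\alpha_j)^\top\lambda(s+\alpha_j)\quad\text{a.e.},\qquad
\lambda(T)^\top=\frac{\partial\Phi(x(T),\zeta)}{\partial x}.\tag{11}
$$

It exists and is unique by Lemma 1, applied after reversing time. System (11) is the costate system (63)–(65) of [7], and the next result contains Theorems 5 and 6 of that paper.

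**Theorem 3** *Let Assumptions 1 and 2 hold, and let $\Phi$ be of class $C^1$. Then $J$ is Fréchet differentiable at $(\tau,\zeta)$, with*

$$
\frac{\partial J}{\partial\tau_k}=\lambda(\tau_k)^\top d_k,\qquad k=1,\dots,p-1,
$$

*and*

$$
\begin{aligned}
\frac{\partial J}{\partial\zeta}={}&\frac{\partial\Phi(x(T),\zeta)}{\partial\zeta}+\lambda(0)^\top\phi_\zeta(0,\zeta)+\int_0^T\lambda(s)^\top B(s)\,ds\\
&+\sum_{j=1}^m\int_{-\alpha_j}^0\lambda(s+\alpha_j)^\top A_j(s+\alpha_j)\,\phi_\zeta(s,\zeta)\,ds.
\end{aligned}
$$

*Proof* Let $V$ be as in (9). By Theorem 2 at $t=T$ and the chain rule, $J$ is differentiable, and its derivative in the direction $(h,\eta)$ is

$$
\lambda(T)^\top V(T)+\frac{\partial\Phi(x(T),\zeta)}{\partial\zeta}\,\eta.\tag{12}
$$

By (5) and (6), $V$ jumps by $h_kd_k$ at $\tau_k$ and is absolutely continuous between the switching times. Put $c_j=\lambda^\top A_j$. Then (5), (6) and (11) give, almost everywhere on $[0,T]$,

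$$
\frac{d}{ds}\big(\lambda(s)^\top V(s)\big)=\lambda(s)^\top B(s)\eta+\sum_{j=0}^m\big[c_j(s)V(s-\alpha_j)-c_j(s+\alpha_j)V(s)\big].
$$

Since $c_j$ vanishes beyond $T$, the integral of the $j$th bracket over $[0,T]$ is $\int_{-\alpha_j}^0c_j(s+\alpha_j)V(s)\,ds$. Integrating and including the jumps, we find

$$
\begin{aligned}
\lambda(T)^\top V(T)={}&\lambda(0)^\top V(0)+\sum_{k=1}^{p-1}h_k\lambda(\tau_k)^\top d_k+\int_0^T\lambda(s)^\top B(s)\eta\,ds\\
&+\sum_{j=1}^m\int_{-\alpha_j}^0c_j(s+\alpha_j)V(s)\,ds.
\end{aligned}
$$

For $s\le0$ we have $V(s)=\phi_\zeta(s,\zeta)\eta$. The two formulae are now the coefficients of $h_k$ and $\eta$ in (12). ∎

## 5 An Example

The following scalar system displays the switching-time terms of (8) in closed form. Let $T=2$ and $0<\tau_1<1$, and take

$$
x(t)=0\ \text{ on }[-1,0],\qquad \dot x(t)=1\ \text{ on }(0,\tau_1],\qquad \dot x(t)=x(t-1)\ \text{ on }(\tau_1,2].
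$$

Then $d_1=1$ and, for $t\in[0,2]$,

$$
x(t|\tau_1)=t\wedge\tau_1+\int_0^{(t-1)^+}(s\wedge\tau_1)\,ds,\qquad
\Lambda^1(t)=\chi_{[\tau_1,2]}(t)+(t-1-\tau_1)^+.
$$

If $0<\tau_1+h_1<1$, subtraction gives

$$
x(t|\tau_1+h_1)=x(t|\tau_1)+h_1\Lambda^1(t)+\kappa_1(t)+\int_0^{(t-1)^+}\kappa_1(s)\,ds.
$$

The correction $\kappa_1$ has size $|h_1|$ near the switch. It reaches later times only through an integral, where it contributes $O(h_1^2)$.

For $J=x(2|\tau_1)=2\tau_1-\tau_1^2/2$, the costate on $[0,2]$ is $\lambda(s)=1+(1-s)^+$. Theorem 3 gives $\partial J/\partial\tau_1=2-\tau_1$, in agreement with direct differentiation.

## 6 Conclusions

For switched systems with $C^1$ data, constant delays and distinct switching times, we derived a first-order expansion of the state about any solution that exists on the whole horizon. The proof computes the defect of the linear approximation and applies the Picard error bound. The parameter derivatives and both one-sided switching-time derivatives of [7] are special cases of this expansion, and the costate gradient formulae follow from it by one integration by parts.
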